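# Attaining the square-root limit of nonreversible lifts with colliding ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting shortens the relaxation time of a reversible diffusion by at most a square root, and across a bottleneck it may gain almost nothing. We show that the second obstruction disappears when sufficiently many unlabelled copies of a Langevin diffusion are lifted together. The lift is randomised Hamiltonian Monte Carlo with local momentum-conserving collisions. The potential is assumed smooth and bounded below, with Hessian bounded below.

For any prescribed accuracy, take a large enough ensemble with a suitable piecewise constant refreshment rate. Up to universal constants, its empirical averages reach that accuracy at the square-root rate that Gao, Roberts and Wang associate with a weak Poincaré inequality. Polynomial exponents are doubled, which is optimal. If there is a spectral gap and the potential is convex outside a compact set, the full $\mathrm L^2$ relaxation time of a large enough ensemble is within a universal factor of $\mathrm{gap}^{-1/2}$. On a torus at low temperature this halves the Arrhenius exponent. Exponentially many particles are used there, and we prove that they are needed when the critical barrier separates two global minima.

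## 1 Introduction

Giving a reversible process a velocity can turn diffusive motion into ballistic motion. Building on Chen et al. (1999) and Diaconis et al. (2000), Eberle and Lörler (2026a) formalised this as a *second-order lift*, and proved that the relaxation time of a lift is at least of order $\mathrm{gap}^{-1/2}$. Gao, Roberts and Wang (2026) treated diffusions without a spectral gap. If the optimal weak Poincaré inequality of the diffusion has rate function $K^\star$, then up to rescaling no weak flow Poincaré inequality for a lift has a rate function better than $\sqrt{yK^\star(y)}$. For polynomial rates this corresponds to doubling the exponent. Their work leaves open when this acceleration occurs in $\mathrm L^2$.

The general results that attain the square root require near-convexity. If the potential satisfies $\nabla^2U\succeq-\kappa I$ and $m=2\,\mathrm{gap}$, then underdamped Langevin dynamics and randomised Hamiltonian Monte Carlo (RHMC) relax in time $O(\sqrt{m+\kappa}/m)$ (Lu and Wang, 2022; Cao et al., 2023; Fan et al., 2026). This is a square root only when $\kappa=O(m)$. Without a gap, Vasdekis and Roberts (2022) obtain a speed-up in total variation for the one-dimensional Zig-Zag process, while the $\mathrm L^2$ bounds of Andrieu et al. (2021) and Brigati et al. (2026) show none. Some restriction is unavoidable, because a lift cannot beat the conductance of a bottleneck (Chen et al., 1999; Ramanan and Smith, 2018).

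Here we lift $N$ *unlabelled* independent copies of the diffusion. Passing to copies changes neither the spectral gap nor the decay of normalised empirical averages, so the square-root limit still applies. The conductance limit, however, weakens as $N$ grows. Our lift is RHMC with one extra move: nearby particles resample their velocities while keeping their total momentum. The product of the target remains exactly invariant. For smooth potentials that are bounded below and have Hessian bounded below, we prove three results.

1. **Subgeometric case (Theorem 5.1).** The empirical averages of a large ensemble attain the rate given by $\sqrt{yK^\star(y)}$, down to any prescribed accuracy and up to universal constants. This uses a piecewise constant refreshment rate. No convexity or further tail condition is needed.
2. **Geometric case (Theorem 5.2).** Suppose there is a gap and $\nabla^2U\succeq-mI$ outside a compact set. Then, for an explicit $N$, the relaxation time over *all* square-integrable functions of the unlabelled ensemble is at most $701\,\mathrm{gap}^{-1/2}$.
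3. **Lower bounds (Theorem 3.3).** The second result, and the first for polynomial rates, are optimal among all ensemble lifts. In the presence of bottlenecks, large ensembles are necessary.

The heuristic is that a gas carries sound. When collisions conserve momentum, density fluctuations should follow the damped wave equation $\partial_t^2a+\lambda\partial_ta=2\mathcal La$, where $\mathcal L$ generates the diffusion and $\lambda$ is the refreshment rate. Its undamped frequencies are the square roots of the spectrum of $-2\mathcal L$, whatever the shape of $U$.

Several ingredients are known. The collision rule is the Andersen-thermostat form of multi-particle collision dynamics (Malevanets and Kapral, 1999; Noguchi et al., 2007), and acoustic limits of kinetic equations are classical (Bardos et al., 2000). Damped Euler flows have been proposed for accelerated sampling under convexity assumptions (Taghvaei and Mehta, 2019; Wang and Li, 2022). Nüsken and Pavliotis (2019) study couplings of samplers through their empirical averages. Our Lyapunov functional is that of Dolbeault et al. (2015), with the shift used by Fan et al. (2026). The main new estimates are Lemma 4.2 and Proposition 4.4. Together they show that, on symmetric functions, collisions divide $\kappa$ by the number of particles per cell.

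These are results about convergence in continuous time, and we do not claim a practical algorithm. Our bounds on $N$ grow exponentially with the dimension and do not match our lower bounds. Without a gap, $N$ depends on the accuracy and only empirical averages are controlled.

Section 2 defines the process, and Section 3 recalls weak Poincaré inequalities and gives the lower bounds. Section 4 contains the collision estimates. The main theorems are stated and proved in Section 5 and applied in Section 6.

## 2 Ensemble Lift Structure

Let $S$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The following is assumed throughout.

**Assumption 2.1.** $U\in C^\infty(S)$ is bounded below, $e^{-U}$ is integrable, and $\nabla^2U\succeq-\kappa I$ for some $\kappa\ge0$.

Let $\mu\propto e^{-U}\mathrm dx$, and let $(P_t)$ be the semigroup generated by $\mathcal L=\frac12(\Delta-\nabla U\cdot\nabla)$. Put $\mu_N=\mu^{\otimes N}$. Let $H_i$ be $-2\mathcal L$ acting on $x_i$, and let $H=\sum_iH_i$, so that $\langle\Phi,H\Phi\rangle=\|\nabla\Phi\|^2$. We also use this notation when $N=1$, and we write $E_m=\mathbf 1_{[0,m)}(H)$.

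Norms without subscript are $\mathrm L^2$ norms, and matrices carry the Hilbert–Schmidt norm. The space $C_c^\infty(S^N)$ is a core for $H$, and Bochner's formula gives

$$\|\nabla^2\Phi\|^2\le\|H\Phi\|^2+\kappa\|\nabla\Phi\|^2,\qquad\Phi\in\mathcal D(H);\tag{1}$$

see Bakry et al. (2014). A function is *symmetric* if it is invariant under permutations of the particles.

**Definition 2.2.** Let $(\hat P_t)$ be a strongly continuous Markov semigroup on $\mathrm L^2(\hat S,\hat\mu)$, with invariant probability measure $\hat\mu$ and generator $\hat{\mathcal L}$. Let $\pi:\hat S\to S^N/\mathfrak S_N$ send $\hat\mu$ to the law of $N$ unlabelled independent samples from $\mu$, and identify a symmetric $\Phi$ with $\Phi\circ\pi$. We call $(\hat P_t)$ an *$N$-particle lift* if all symmetric $\Phi,\Psi\in\mathcal D(H)$ belong to $\mathcal D(\hat{\mathcal L})$ and satisfy

$$\langle\Psi,\hat{\mathcal L}\Phi\rangle=0,\qquad\langle\hat{\mathcal L}\Psi,\hat{\mathcal L}\Phi\rangle=\int\nabla\Psi\cdot\nabla\Phi\,\mathrm d\mu_N.\tag{2}$$

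Its relaxation time is $t_{\rm rel}=\inf\{t:\|\hat P_tF\|\le e^{-1}\|F\|\text{ for all }F\in\mathrm L_0^2(\hat\mu)\}$.

This is the definition of Eberle and Lörler (2026a), applied to $N$ unlabelled copies of the diffusion. The case $N=1$ covers all ordinary second-order lifts. Since $\hat{\mathcal L}$ is closed, (2) extends to symmetric functions in the Sobolev space $W^{1,2}(\mu_N)$.

A *staged lift* runs finitely many $N$-particle lifts with the same $(\hat S,\hat\mu,\pi)$ one after another. In that case $\hat P_t$ denotes the transition operator over the total duration $t$.

We now describe our lift. Given $\delta>0$, partition $S$ into cubes of side $1/\lceil\sqrt d/\delta\rceil$, called *cells*. They have diameter at most $\delta$. For $x\in S^N$, let $M=M(x)$ be the orthogonal projection of $(\mathbb R^d)^N$ that replaces each $v_i$ by the mean velocity of the particles in the cell of $x_i$.

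**Definition 2.3.** The *gas* with parameters $(N,\lambda,\delta)$ is the following process of $N$ unlabelled particles $(x_i,v_i)\in S\times\mathbb R^d$. At each event, $\xi$ is a fresh standard Gaussian vector in $(\mathbb R^d)^N$.

- Between events, $\dot x_i=v_i$ and $\dot v_i=-\nabla U(x_i)$.
- *Refreshment:* at rate $\lambda$, $v$ is replaced by $\xi$.
- *Collision:* at rate $1/\delta$, $v$ is replaced by $Mv+(I-M)\xi$.

Without collisions this is RHMC (Bou-Rabee and Sanz-Serna, 2017). Let $\hat\mu_N=\mu_N\otimes\mathcal N(0,I)$, and let $A$ generate the Hamiltonian flow on $\mathrm L^2(\hat\mu_N)$. Let $\Pi$ be conditional expectation given $x$, and $\mathcal C$ conditional expectation given $(x,Mv)$. Write $Q_\Phi=v^\top\nabla^2\Phi\,v-\Delta\Phi$.

**Proposition 2.4.** *The gas is an $N$-particle lift with invariant measure $\hat\mu_N$. Its generator, acting on symmetric functions in $\mathcal D(A)$, is*

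$$\hat{\mathcal L}=A+\lambda(\Pi-I)+\delta^{-1}(\mathcal C-I).\tag{3}$$

*Every $\Phi\in\mathcal D(H)$ belongs to $\mathcal D(A^2)$, and*

$$A\Phi=v\cdot\nabla\Phi,\qquad A^2\Phi=-H\Phi+Q_\Phi,\qquad\|Q_\Phi\|^2=2\|\nabla^2\Phi\|^2,\tag{4}$$

$$\|(I-\mathcal C)A\Phi\|=\|(I-M)\nabla\Phi\|,\qquad\|\mathcal CQ_\Phi\|^2=2\|M\nabla^2\Phi\,M\|^2.\tag{5}$$

*Proof.* The flow is complete because $U$ is bounded below, and it preserves $\hat\mu_N$. Hence $A$ is skew-adjoint. The two jump kernels are $\Pi$ and $\mathcal C$, and all three mechanisms commute with permutations. This gives (3) and the invariance of $\hat\mu_N$.

For $\Phi\in C_c^\infty$, the identities (4) are direct computations, using $\operatorname{Var}(v^\top\Theta v)=2|\Theta|^2$ for a symmetric matrix $\Theta$. They extend to $\mathcal D(H)$ by (1), and $\hat{\mathcal L}\Phi=v\cdot\nabla\Phi$ gives (2). Finally, $\mathcal CA\Phi=v\cdot M\nabla\Phi$ and $\mathcal CQ_\Phi=v^\top\Theta v-\operatorname{tr}\Theta$ with $\Theta=M\nabla^2\Phi\,M$, which gives (5). ∎

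## 3 Weak Poincaré inequalities and lower bounds

Let $\mathcal F=\{f\in\mathrm L_0^2(\mu):\|f\|_{\rm osc}\le1\}$. Its elements satisfy $|f|\le1$ and $\|f\|\le1/2$. The convergence rate of the diffusion is $\gamma^\star(t)=\sup_{f\in\mathcal F}\|P_tf\|^2$.

**Definition 3.1** (Röckner and Wang, 2001; Andrieu et al., 2022). A *weak Poincaré inequality* (WPI) holds with a function $\beta$ decreasing to zero if

$$\|f\|^2\le\tfrac s2\|\nabla f\|^2+\beta(s),\qquad s>0,\quad f\in\mathcal F\cap W^{1,2}(\mu).$$

The optimal function is $\beta^\star(s)=\sup_f\{\|f\|^2-\frac s2\|\nabla f\|^2\}$. The *rate function* of $\beta$ is $K^*(y)=\sup_{s>0}(y-\beta(s))/s$, and that of $\beta^\star$ is denoted by $K^\star$.

The ratio $K^*(y)/y$ is positive and nondecreasing. It is finite on $(0,1/4)$, because $K^*(\|f\|^2)\le\frac12\|\nabla f\|^2$. Define

$$\mathsf T(\varepsilon)=\int_\varepsilon^{1/4}\frac{\mathrm dy}{2K^*(y)},\qquad\hat{\mathsf T}(\varepsilon)=\int_\varepsilon^{1/4}\frac{\mathrm dy}{2\sqrt{yK^*(y)}}.$$

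Integrating $\frac{\mathrm d}{\mathrm dt}\|P_tf\|^2\le-2K^*(\|P_tf\|^2)$ gives the standard bound

$$\gamma^\star(\mathsf T(\varepsilon))\le\varepsilon.\tag{6}$$

The time $\hat{\mathsf T}$ is its counterpart for the square-root rate function of Gao, Roberts and Wang (2026).

**Definition 3.2.** Let $\Lambda f=N^{-1/2}\sum_if(x_i)$. The convergence rate of the empirical averages of an $N$-particle lift, possibly staged, is

$$\hat\gamma_N(t)=\sup_{f\in\mathcal F}\|\hat P_t\Lambda f\|^2.$$

Here $\hat P_t\Lambda f$ is a conditional expectation given the entire initial state. The normalisation removes the gain from merely averaging: $\|\Lambda f\|=\|f\|$, and $N$ independent copies of an ordinary lift have $\hat\gamma_N=\hat\gamma_1$.

Part (a) of the next theorem is the argument of Eberle and Lörler (2026a,b). Part (b) adapts the conductance argument of Chen et al. (1999).

**Theorem 3.3.** *Every $N$-particle lift, possibly staged, has the following properties.*

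*(a) $\hat\gamma_N(t)\ge\frac14\beta^\star(8t^2)$. If the lift is not staged, then also $t_{\rm rel}\ge(1-e^{-1})/\sqrt{2\,\mathrm{gap}(\mathcal L)}$.*

*(b) For every nonzero $f\in\mathcal F\cap W^{1,2}(\mu)$,*

$$\|\hat P_t\Lambda f\|\ge\tfrac12\|f\|-\sqrt8\,t\,\max\{\sqrt N,\|f\|^{-1}\}\,\|\nabla f\|_{\mathrm L^1(\mu)}.\tag{7}$$

*Proof.* Put $F=\Lambda f$. For $q=1,2$, contractivity gives $\|\hat P_tF-F\|_{\mathrm L^q}\le t\|\hat{\mathcal L}F\|_{\mathrm L^q}$. For a staged lift, these bounds add over the stages.

(a) By (2), $\|\hat P_tF\|\ge\|f\|-t\|\nabla f\|$ for all centred $f\in W^{1,2}(\mu)$. This gives the bound on $t_{\rm rel}$. If $\|f\|^2-4t^2\|\nabla f\|^2>0$, it also gives $\|\hat P_tF\|^2\ge\|f\|^2/4$, which proves the first claim.

(b) Let $\Phi,\Psi$ be bounded symmetric functions in $W^{1,2}(\mu_N)$. Differentiating $\hat P_t\Phi^2\ge(\hat P_t\Phi)^2$ at zero gives $\hat{\mathcal L}\Phi^2\ge2\Phi\hat{\mathcal L}\Phi$. Both sides have integral zero, so they are equal. By polarisation, $\hat{\mathcal L}$ obeys the Leibniz rule on such functions. Then (2) gives

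$$\int\Psi(\hat{\mathcal L}\Phi)^2\mathrm d\hat\mu=\langle\hat{\mathcal L}(\Psi\Phi),\hat{\mathcal L}\Phi\rangle-\tfrac12\langle\hat{\mathcal L}\Psi,\hat{\mathcal L}\Phi^2\rangle=\int\Psi|\nabla\Phi|^2\mathrm d\mu_N.$$

Thus $\mathbb E[(\hat{\mathcal L}\Phi)^2\mid\pi]=|\nabla\Phi|^2$. By Jensen's inequality,

$$\|\hat{\mathcal L}F\|_{\mathrm L^1}\le\mathbb E|\nabla F|\le\sqrt N\,\|\nabla f\|_{\mathrm L^1}.$$

Let $\sigma=\|f\|$ and $b^2=8\max\{\sigma^2,1/N\}$, and let $\psi$ be $F$ truncated at $\pm b$. Since $\mathbb EF^4\le3\sigma^4+\sigma^2/N$, we have $\langle F,\psi\rangle\ge\sigma^2-\mathbb EF^4/b^2\ge\sigma^2/2$. Therefore

$$\sigma\|\hat P_tF\|\ge\langle\hat P_tF,\psi\rangle\ge\tfrac12\sigma^2-bt\sqrt N\,\|\nabla f\|_{\mathrm L^1}.\qquad∎$$

## 4 Collision estimates

We begin with a hypocoercivity criterion. It allows a general projection in place of $\mathcal C$, because we shall also apply it to the linearisation of the gas. The proof is in the Appendix.

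**Proposition 4.1.** *Let $\mathcal C$ be any orthogonal projection on the symmetric functions in $\mathrm L^2(\hat\mu_N)$ with $\mathcal C\Pi=\Pi$, and define $\hat{\mathcal L}$ by (3). Let $m>0$, $\lambda\ge\sqrt m$ and $c_0\ge0$. Suppose that all symmetric $\Phi\in\mathcal D(H)$ satisfy*

$$\lambda^{-1}\|\mathcal CQ_\Phi\|^2+\delta\|Q_\Phi\|^2+\delta^{-1}\|(I-\mathcal C)A\Phi\|^2\le\frac{c_0\lambda}m\|(m+H)\Phi\|^2.\tag{8}$$

*Then for symmetric $F$, with $F_t=e^{t\hat{\mathcal L}}F$ and $\tau=(c_0+1)\lambda/m$,*

$$\|F_t\|^2\le2e^{-t/(5\tau)}\|F\|^2+4\sup_{u\le t}\|E_m\Pi F_u\|^2.$$

The second term in (8) is small when collisions are frequent. The next lemma shows that the third is small as well. This is the step that uses symmetry.

**Lemma 4.2.** *Let $\kappa\delta^2\le1$. For every cell $\omega$, the measure $\mu(\cdot\mid\omega)$ satisfies $\operatorname{Var}(\phi)\le\delta^2\,\mathbb E|\nabla\phi|^2$. Moreover, every symmetric $\Phi\in\mathcal D(H)$ satisfies*

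$$\|(I-M)\nabla\Phi\|\le\delta\|\nabla^2\Phi\|.$$

*Proof.* Let $z$ be the centre of $\omega$. On $\omega$, the function $U+\frac\kappa2|x-z|^2$ is convex and differs from $U$ by a function of oscillation at most $1/8$. A log-concave measure on a convex set of diameter at most $\delta$ has Poincaré constant at most $\delta^2/\pi^2$. This is the weighted Payne–Weinberger inequality (Ferone et al., 2012). By bounded perturbation, $\mu(\cdot\mid\omega)$ has constant at most $e^{1/8}\delta^2/\pi^2\le\delta^2$.

Now condition on the cell of each particle. The conditional law is a product, so it has Poincaré constant at most $\delta^2$, and $M$ is constant under it. If particles $i$ and $j$ share a cell, exchanging them preserves both this law and $\Phi$. Hence $\nabla_i\Phi$ and $\nabla_j\Phi$ have the same conditional mean. It follows that $(I-M)\nabla\Phi$ has conditional mean zero. Apply the Poincaré inequality to its components and average. ∎

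The first term in (8) is small where cells are crowded. Since $\Phi$ is arbitrary, it could concentrate on the rare configurations with an almost empty cell. The next lemma shows that such concentration forces $\Phi$ to vary with the other particles.

**Lemma 4.3.** *Let $Y_1,\dots,Y_{N-1}$ be independent with law $\mu$, let $\omega$ be a cell, and let $n=1+\sum_j\mathbf 1_\omega(Y_j)$. For every square-integrable function $G$ of the $Y_j$,*

$$N\mu(\omega)\,\mathbb E[G^2/n]\le3\,\mathbb EG^2+3\sum_j\mathbb E\operatorname{Var}_jG,$$

*where $\operatorname{Var}_j$ is the variance in $Y_j$ alone.*

*Proof.* Put $q=\mu(\omega)$. For a function $g$ of one variable, $q\,\mu(g)^2\le2\int_\omega g^2\mathrm d\mu+2\operatorname{Var}g$. Hence

$$q\,\mu(g^2)\le2\int_\omega g^2\mathrm d\mu+3\operatorname{Var}g.$$

Apply this in the variable $Y_j$, and divide by $n^{(j)}=n-\mathbf 1_\omega(Y_j)$, which lies in $[1,n]$ and does not depend on $Y_j$. This gives

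$$q\,\mathbb E[G^2/n]\le2\,\mathbb E[\mathbf 1_\omega(Y_j)G^2/n^{(j)}]+3\,\mathbb E\operatorname{Var}_jG.$$

Sum over $j$, using $\sum_j\mathbf 1_\omega(Y_j)/n^{(j)}\le1$, and add the inequality $q\,\mathbb E[G^2/n]\le\mathbb EG^2$. ∎

**Assumption G.** We have $m:=2\,\mathrm{gap}(\mathcal L)>0$, and $\nabla^2U\succeq-mI$ outside a nonempty compact set $B\subset S$.

On the torus this always holds, with $B=S$. Under Assumption G, let $\Omega$ be the union of the finitely many cells that meet $\{\operatorname{dist}(\cdot,B)\le m^{-1/2}\}$. Let $p=p(\delta)>0$ be the smallest $\mu$-mass of these cells.

**Proposition 4.4.** *Under Assumption G, every $\Phi\in\mathcal D(H)$ satisfies*

$$\|M\nabla^2\Phi\,M\|^2\le24\Big(1+\frac\kappa{Npm}\Big)\|(m+H)\Phi\|^2.$$

*Proof.* By (1), we may assume $\Phi\in C_c^\infty$. Let $n_i\ge1$ be the number of particles in the cell of $x_i$. Split $\nabla^2\Phi$ into its diagonal blocks $\nabla_i^2\Phi$ and the remainder $O$. Integration by parts gives $\|\nabla_i\nabla_j\Phi\|^2=\langle H_i\Phi,H_j\Phi\rangle$ for $i\ne j$, with no curvature term. Hence

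$$\|O\|^2+\sum_i\|H_i\Phi\|^2=\|H\Phi\|^2.\tag{9}$$

The compression of the diagonal part to the range of $M$ has one block for each occupied cell, equal to the mean of the $\nabla_i^2\Phi$ over that cell. By Jensen's inequality,

$$\|M\nabla^2\Phi\,M\|^2\le2\|O\|^2+2\sum_i\mathbb E\big[|\nabla_i^2\Phi|^2/n_i\big].\tag{10}$$

*Outside $\Omega$.* Let $\chi=\min\{1,\sqrt m\operatorname{dist}(\cdot,B)\}$. For a function $\phi$ of one particle, Bochner's formula integrated against $\chi^2\mu$ reads

$$\int\chi^2\big(|\nabla^2\phi|^2+\nabla^2U(\nabla\phi,\nabla\phi)\big)\mathrm d\mu=\int\big(\chi^2(H\phi)^2-2\chi H\phi\,\nabla\chi\cdot\nabla\phi-2\chi\nabla^2\phi(\nabla\chi,\nabla\phi)\big)\mathrm d\mu.$$

Since $|\nabla\chi|^2\le m$, the right side is at most $2\|H\phi\|^2+3m\|\nabla\phi\|^2+\frac12\|\chi\nabla^2\phi\|^2$. Also $\chi^2\nabla^2U\succeq-mI$, and $\chi=1$ outside $\Omega$. Applying this in the variable $x_i$ gives

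$$\mathbb E\big[\mathbf 1_{\Omega^c}(x_i)|\nabla_i^2\Phi|^2\big]\le4\|H_i\Phi\|^2+8m\|\nabla_i\Phi\|^2.\tag{11}$$

*Inside $\Omega$.* Write $\Phi=\Phi'+\Phi''$ with $\Phi'=\mathbf 1_{[0,\kappa]}(H_i)\Phi$. By (1) in the variable $x_i$, we have $\|\nabla_i^2\Phi''\|^2\le2\|H_i\Phi\|^2$. For the same reason, $T_i=\nabla_i^2\,\mathbf 1_{[0,\kappa]}(H_i)$ is bounded and satisfies $T_i^*T_i\le2\kappa H_i$. It acts on $x_i$ alone, so it commutes with functions of $\sum_{j\ne i}H_j$.

Fix $x_i\in\Omega$. Apply Lemma 4.3 to the entries of $T_i\Phi$, and then the Poincaré inequality of $\mu$ in each remaining variable. Integrating over $x_i$,

$$\mathbb E\Big[\mathbf 1_\Omega(x_i)\frac{|\nabla_i^2\Phi'|^2}{n_i}\Big]\le\frac3{Npm}\Big\|T_i\Big(m+\sum_{j\ne i}H_j\Big)^{1/2}\Phi\Big\|^2\le\frac{6\kappa}{Npm}\langle H_i\Phi,(m+H)\Phi\rangle.$$

Combining the bounds for $\Phi'$ and $\Phi''$ with (11), we obtain

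$$\sum_i\mathbb E\frac{|\nabla_i^2\Phi|^2}{n_i}\le8\sum_i\|H_i\Phi\|^2+8m\|\nabla\Phi\|^2+\frac{12\kappa}{Npm}\|(m+H)\Phi\|^2.$$

The result follows from (9), (10) and $\|H\Phi\|^2+m\|\nabla\Phi\|^2\le\|(m+H)\Phi\|^2$. ∎

## 5 Main result

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $0<\varepsilon<1/8$.*

*(a) For every $T>0$ there are $\delta>0$ and $N_0$ such that the gas with $\lambda=1/T$ and $N\ge N_0$ satisfies*

$$\|\hat P_t\Lambda f\|^2\le2e^{-t/(20T)}\|f\|^2+11\,\|P_{T^2}f\|^2+\varepsilon\qquad\text{for all }f\in\mathcal F,\ t\ge0.$$

*(b) Suppose that a WPI holds with rate function $K^*$. There are $\delta>0$, $N_0$, a piecewise constant refreshment rate and a time $t\le324\,\hat{\mathsf T}(\varepsilon)$ such that the gas satisfies*

$$\hat\gamma_N(t)\le42\,\varepsilon\qquad\text{for all }N\ge N_0.$$

**Theorem 5.2.** *Let Assumptions 2.1 and G hold. Suppose that $\kappa\delta^2\le1$ and*

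$$\lambda\ge\max\Big\{\sqrt{m+\frac\kappa{Np}},\ (\kappa+m)\delta\Big\}.$$

*Then every centred symmetric $F\in\mathrm L^2(\hat\mu_N)$ satisfies*

$$\|\hat P_tF\|^2\le2\exp\Big(-\frac{mt}{260\lambda}\Big)\|F\|^2,\qquad t\ge0.$$

*In particular, if $\delta=\sqrt m/(\kappa+m)$, $\lambda=\sqrt{2m}$ and $N\ge\kappa/(mp)$, then*

$$\frac{0.44}{\sqrt{\mathrm{gap}(\mathcal L)}}\le t_{\rm rel}\le\frac{701}{\sqrt{\mathrm{gap}(\mathcal L)}}.$$

**Remark.** Theorem 5.2 says that the gas is an optimal lift in the sense of Eberle and Lörler (2026a), with a universal constant. It involves no limit in $N$. By duality, it gives the same contraction of the $\chi^2$-divergence for every exchangeable initial law.

**Remark.** Let $\alpha(\varepsilon)=\inf\{s:\beta^\star(s)\le\varepsilon\}$. By Theorem 3.3(a), every ensemble lift needs time at least $\sqrt{\alpha(4\varepsilon)/8}$ to reach accuracy $\varepsilon$. For the optimal WPI, $K^\star(y)\ge y/(2\alpha(y/2))$, so $\hat{\mathsf T}(\varepsilon)\le\sqrt{\alpha(\varepsilon/2)}\log(1/\varepsilon)$. Thus Theorem 5.1(b) is always optimal up to a logarithmic factor in time and a constant factor in accuracy. For polynomial rates there is no logarithm (Section 6.2).

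Theorem 5.2 follows directly from Section 4. The proof of Theorem 5.1 has three steps.

- A linearised collision operator damps all frequencies above $\lambda$, and transfers little energy to those below (Proposition 5.3).
- Empirical averages of the gas follow the linearised dynamics when $N$ is large (Proposition 5.4).
- The refreshment rates are chosen to damp one band of frequencies after another.

Let $\mathcal C_\infty$ be the orthogonal projection of $\mathrm L^2(\hat\mu_1)$ onto the functions $a(x)+v\cdot b(x)$ with $b$ constant on cells. Explicitly, $\mathcal C_\infty g=\Pi g+v\cdot b$, where $b$ is the cellwise $\mu$-average of $\Pi(vg)$. Put

$$\hat{\mathcal L}_\infty=A+\lambda(\Pi-I)+\delta^{-1}(\mathcal C_\infty-I).$$

This operator generates a contraction semigroup that preserves the mean.

In the next two propositions, $\lambda(\cdot)$ is piecewise constant and $f\in\mathcal F$. We let $g_t$ solve $\dot g=\hat{\mathcal L}_\infty g$ with $g_0=f$, and $F_t$ solve $\dot F=\hat{\mathcal L}F$ with $F_0=\Lambda f$. Approximating $f$ by $P_uf$, we may assume in the proofs that both solutions lie in $\mathcal D(A)$.

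**Proposition 5.3.** *Suppose that $\lambda(\cdot)$ equals a constant $\lambda>0$ on $(s,t)$, that $(\kappa+\lambda^2)\delta\le\lambda$, and that $\eta:=\sqrt{(\kappa+\lambda^2)\delta t}\le1$. Then*

$$\|g_t\|^2\le2e^{-\lambda(t-s)/20}\|g_s\|^2+4\|E_{\lambda^2}f\|^2+8\eta.$$

*Proof.* In this proof put $m=\lambda^2$. The hypothesis implies $\kappa\delta^2\le1$. For $\phi\in\mathcal D(H)$, the function $Q_\phi$ is orthogonal to every function that is affine in $v$. Together with the first part of Lemma 4.2, this gives

$$\mathcal C_\infty Q_\phi=0,\qquad\|(I-\mathcal C_\infty)A\phi\|\le\delta\|\nabla^2\phi\|.\tag{12}$$

By (1) and (4), condition (8) holds for $N=1$ and $\mathcal C_\infty$, with $c_0=3$. In view of Proposition 4.1 and $\|f\|\le1/2$, it remains to prove

$$\|E_m\Pi g_u\|\le\|E_mf\|+\eta,\qquad0\le u\le t.\tag{13}$$

Let $\mathcal K$ be the closure of $\{a+A\phi:a,\phi\in\operatorname{Ran}E_m\}$. It is invariant under $\Pi$. For $k=a+A\phi$, identity (4) gives $Ak=k'+q$, where $k'=Aa-H\phi\in\mathcal K$ and $q=Q_\phi\perp\mathcal K$. By (1), $\|\nabla^2\phi\|^2\le(\kappa+m)\|k\|^2$. Thus $\mathcal C_\infty q=0$ and

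$$\|k'\|^2\le m\|k\|^2,\qquad\|q\|^2\le2(\kappa+m)\|k\|^2,\qquad\|(I-\mathcal C_\infty)k\|^2\le\delta^2(\kappa+m)\|k\|^2.$$

Since $A$ is closed, these statements extend to every $k\in\mathcal K$.

Now let $k=k_u$ be the orthogonal projection of $g=g_u$ onto $\mathcal K$. Then $\langle g,k'\rangle=\langle k,k'\rangle=\langle k,Ak\rangle=0$, and $\langle(\Pi-I)g,k\rangle=-\|k-\Pi k\|^2\le0$. Whatever the current refreshment rate,

$$\tfrac12\tfrac{\mathrm d}{\mathrm du}\|k\|^2\le-\big\langle(I-\mathcal C_\infty)g,\ q+\delta^{-1}(I-\mathcal C_\infty)k\big\rangle\le(1+\sqrt2)\sqrt{\kappa+m}\;\|(I-\mathcal C_\infty)g\|\,\|k\|.$$

The dissipation of $\|g\|^2$ gives $\int_0^t\|(I-\mathcal C_\infty)g_u\|^2\mathrm du\le\delta\|f\|^2/2\le\delta/8$. By the Cauchy–Schwarz inequality, $\|k_u\|\le\|k_0\|+\eta$. Since $k_0=E_mf$ and $\Pi k_u=E_m\Pi g_u$, this proves (13). ∎

We extend $\Lambda$ to centred functions of $(x,v)$ by $\Lambda g=N^{-1/2}\sum_ig(x_i,v_i)$. It remains an isometry.

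**Proposition 5.4.** *For fixed $\delta$ and $t$,*

$$e_N:=\sup_{f\in\mathcal F}\,\sup_{u\le t}\|F_u-\Lambda g_u\|\longrightarrow0\qquad\text{as }N\to\infty.$$

*Suppose in addition that $S=\mathbb R^d$ and $|\nabla U|\le L$. For $R>0$, let $p_R$ be the smallest mass of a cell meeting $\{|x|\le2R\}$. Then*

$$e_N\le\frac t\delta\Big[(Np_R)^{-1/2}+\mu(|x|>R)^{1/2}+\frac{t(\sqrt{d+2}+Lt+1)}R\Big].\tag{14}$$

*Proof.* Let $w_N$ be the function equal to $\min\{1,1/(N\mu(\omega))\}$ on each cell $\omega$. We claim that

$$\|\mathcal C\Lambda g-\Lambda\mathcal C_\infty g\|^2\le\int w_N\,g^2\,\mathrm d\hat\mu_1.\tag{15}$$

Since $\Lambda\mathcal C_\infty g$ is a function of $(x,Mv)$, the left side equals $\|\mathcal C\Lambda h\|^2$ with $h=g-\mathcal C_\infty g$. Expand $h=\sum_{k\ge1}h_k$ by Hermite degree in $v$. The $\mu$-average of $h_1(\cdot,v)$ over each cell is zero. Write $\|\cdot\|_\omega$ for the $\mathrm L^2$ norm conditional on $x\in\omega$. As $\mathcal C_\infty$ acts cell by cell, $\|h\|_\omega\le\|g\|_\omega$.

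Condition on the cell of each particle. If $\omega$ contains $n\ge1$ particles, let $Z=n^{-1/2}\sum_{x_i\in\omega}v_i$. This is a standard Gaussian vector with correlation $n^{-1/2}$ with each of these $v_i$. By Mehler's formula, the contribution of $\omega$ to $\sqrt N\,\mathcal C\Lambda h$ is

$$Y_\omega=\sum_{k\ge1}n^{-k/2}\sum_{x_i\in\omega}h_k(x_i,Z).$$

Terms of different degrees are orthogonal. The inner sum has second moment $n\|h_1\|_\omega^2$ when $k=1$, and at most $n^2\|h_k\|_\omega^2$ when $k\ge2$. Hence $\mathbb EY_\omega^2\le\|g\|_\omega^2$. The $Y_\omega$ are conditionally independent and centred, and $\omega$ is occupied with probability at most $\min\{1,N\mu(\omega)\}$. This proves (15).

The operators $A$ and $\Pi$ commute with $\Lambda$. Duhamel's formula and (15) therefore give

$$\sup_{u\le t}\|F_u-\Lambda g_u\|\le\delta^{-1}\int_0^t\|\sqrt{w_N}\,g_u\|\,\mathrm du.\tag{16}$$

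Since $|\Pi(vg)|^2\le\Pi g^2$, the norm of $\mathcal C_\infty$ on $\mathrm L^4$ is at most $1+3^{1/4}\le3$. The operator $A+\lambda(\Pi-I)$ generates contractions on $\mathrm L^4$, so $\|g_u\|_{\mathrm L^4}\le e^{4u/\delta}$. Hence $\|\sqrt{w_N}\,g_u\|\le e^{4t/\delta}\|w_N\|^{1/2}$, which tends to zero by dominated convergence. The bound (14) is derived from (16) in the Appendix. ∎

*Proof of Theorem 5.1.* Both $F_u$ and $g_u$ have norm at most $1/2$, so $\|F_u\|^2\le\|g_u\|^2+e_N$. By the spectral theorem,

$$\|E_{\lambda^2}f\|^2\le e^{\lambda^2s}\|P_sf\|^2,\qquad s\ge0.\tag{17}$$

(a) Let $t_*=20T\log(1/\varepsilon)$. Choose $\delta$ so that Proposition 5.3 applies up to time $t_*$ with $8\eta\le\varepsilon/4$. Then choose $N_0$ so that $e_N\le\varepsilon/4$ on $[0,t_*]$ for $N\ge N_0$. Use (17) with $s=T^2$, and note that $4e\le11$. This gives the claim for $t\le t_*$, with $\varepsilon/2$ in place of $\varepsilon$. At $t_*$ the exponential term is at most $\varepsilon/2$, so contractivity gives the claim for $t>t_*$.

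(b) Define $n\ge1$ by $2^n\varepsilon<1/4\le2^{n+1}\varepsilon$. For $1\le i,j\le n$, set

$$a_i=\Big(\frac{2^i\varepsilon}{K^*(2^i\varepsilon)}\Big)^{1/2},\qquad\frac1{\lambda_j}=\Big(\frac1j\sum_{i=j}^na_i^2\Big)^{1/2}.$$

Since $K^*(y)/y$ is nondecreasing, the $a_i$ are nonincreasing and

$$\hat{\mathsf T}(\varepsilon)\ge\frac{\log2}2\sum_{i=1}^na_i,\qquad\mathsf T(2^j\varepsilon)\le\frac{\log2}2\sum_{i=j}^na_i^2.$$

By (6) and (17) with $s=\mathsf T(2^j\varepsilon)$, we get $\|E_{\lambda_j^2}f\|^2\le2^{j/2}\,2^j\varepsilon\le4^j\varepsilon$.

Evolve the observable with rate $\lambda_j$ for a time $56/\lambda_j$, in the order $j=n,\dots,1$. The process itself runs these stages in the opposite order. We bound the total time using Stechkin's inequality,

$$\sum_{j=1}^n\Big(\frac1j\sum_{i=j}^na_i^2\Big)^{1/2}\le2\sum_{i=1}^na_i.$$

To check it, note that the left side is sublinear in $a$, and that $a$ is a nonnegative combination of the sequences $\mathbf 1_{\{i\le k\}}$. For such a sequence the left side is at most $\sum_{j\le k}\sqrt{k/j}\le2k$. The total time is therefore $t\le112\sum_ia_i\le324\,\hat{\mathsf T}(\varepsilon)$.

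Choose $\delta$ so that Proposition 5.3 applies to every stage with $8\eta\le\varepsilon$. Let $y_j$ be the value of $\|g\|^2$ after stage $j$, and let $y_{n+1}=\|f\|^2\le2^{n+1}\varepsilon$. Since $2e^{-56/20}\le1/8$,

$$y_j\le\tfrac18y_{j+1}+5\cdot4^j\varepsilon.$$

Iterating gives $y_1\le8^{-n}2^{n+1}\varepsilon+40\varepsilon\le41\varepsilon$. Finally, choose $N_0$ so that $e_N\le\varepsilon$ for $N\ge N_0$. ∎

*Proof of Theorem 5.2.* Let $\Phi\in\mathcal D(H)$ be symmetric and put $X=\|(m+H)\Phi\|^2$. By (5) and Proposition 4.4,

$$\lambda^{-1}\|\mathcal CQ_\Phi\|^2\le\frac{48}{\lambda m}\Big(m+\frac\kappa{Np}\Big)X\le\frac{48\lambda}mX.$$

By (1), (4), (5) and Lemma 4.2,

$$\delta\|Q_\Phi\|^2+\delta^{-1}\|(I-\mathcal C)A\Phi\|^2\le3\delta\|\nabla^2\Phi\|^2\le\frac{3\delta(\kappa+m)}mX\le\frac{3\lambda}mX.$$

So (8) holds with $c_0=51$. The operator $H$ has spectral gap $m$, so $E_m\Pi\hat P_uF=0$ for centred $F$. Proposition 4.1 now gives the decay estimate.

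With the stated parameters, $\kappa\delta^2\le1/4$ and $\lambda/m=\mathrm{gap}(\mathcal L)^{-1/2}$. The upper bound on $t_{\rm rel}$ follows from $260(2+\log2)\le701$. The lower bound is Theorem 3.3(a). ∎

## 6 Examples

### 6.1 Exponential case

Let $S=\mathbb T^d$ and $U=V/\theta$, where $V$ is smooth and $\min V=0$. The *critical depth* of $V$ is

$$E_*=\max_{x,y}\Big\{\inf_{\text{paths }x\to y}\ \max_{\text{path}}V-V(x)-V(y)\Big\}.$$

Holley et al. (1989) proved that $\theta\log\mathrm{gap}(\mathcal L)\to-E_*$ as $\theta\to0$.

**Corollary 6.1.** *Let $E_*>0$. As $\theta\to0$, there is a gas with*

$$t_{\rm rel}=\exp\Big(\frac{E_*+o(1)}{2\theta}\Big),\qquad N\le\exp\Big(\frac{(1+d/2)E_*+\max V+o(1)}\theta\Big).$$

*Suppose in addition that $V$ has two global minimisers such that every path between them reaches height $E_*$. Then, uniformly over $N$ and over all $N$-particle lifts,*

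$$t_{\rm rel}\ge N^{-1/2}\exp\Big(\frac{E_*-o(1)}\theta\Big).$$

*Proof.* Apply Theorem 5.2 with $B=S$. Here $\kappa$ is of order $1/\theta$, so $\delta=e^{-(E_*+o(1))/(2\theta)}$. Also $p\ge\lceil\sqrt d/\delta\rceil^{-d}e^{-\max V/\theta}$. This gives the first claim.

For the second, let $W$ be the component of $\{V<E_*\}$ that contains the first minimiser. For $0<\eta<E_*$, let $f$ be the Lipschitz function $\mathbf 1_W\min\{1,(E_*-V)/\eta\}$ minus its mean. Each neighbourhood of a global minimiser has mass $e^{-o(1)/\theta}$. Hence $\|f\|=e^{-o(1)/\theta}$ and $\|\nabla f\|_{\mathrm L^1}\le e^{-(E_*-\eta-o(1))/\theta}$. Apply (7) at $t=t_{\rm rel}$, use $1/2>e^{-1}$, and let $\eta\to0$. ∎

In the second situation, no ordinary lift improves the Arrhenius exponent, whereas the gas halves it. Any ensemble lift that halves it needs $N\ge e^{(E_*-o(1))/\theta}$.

### 6.2 Polynomial case

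**Corollary 6.2.** *Suppose that $c_1s^{-q}\le\beta^\star(s)\le c_2s^{-q}$ for large $s$, where $c_1,c_2,q>0$. As $\varepsilon\to0$, the diffusion needs a time of order $\varepsilon^{-1/q}$ to reach $\gamma^\star(t)\le\varepsilon$. The least time needed to reach $\hat\gamma_N(t)\le\varepsilon$, over all $N$ and all staged $N$-particle lifts, is of order $\varepsilon^{-1/(2q)}$. A gas with constant refreshment rate attains this order up to a factor $\log(1/\varepsilon)$.*

*Proof.* A WPI holds with $K^*(y)=cy^{1+1/q}$ for some $c>0$. Hence $\mathsf T(\varepsilon)=O(\varepsilon^{-1/q})$ and $\hat{\mathsf T}(\varepsilon)=O(\varepsilon^{-1/(2q)})$. The upper bounds follow from (6) and Theorem 5.1. The lower bounds follow from Theorem 3.3(a) and from $\gamma^\star(t)\ge\beta^\star(2t)$, which holds because $\|P_tf\|^2\ge\|f\|^2-t\|\nabla f\|^2$. ∎

### 6.3 Example: a Cauchy distribution with barriers

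On $\mathbb R$, let

$$U=(2+a\sin^2\ell)\,\ell,\qquad\ell(x)=\tfrac12\log(1+x^2),\qquad a\ge0.$$

The case $a=0$ is the Cauchy distribution. For $a>0$, the tails contain infinitely many barriers of increasing height. Both $U'$ and $U''$ are bounded. The times needed to reach accuracy $\varepsilon$ are as follows.

| Process | Time |
|---|---|
| Overdamped Langevin diffusion | $\varepsilon^{-(2+a)+o(1)}$ |
| Any ordinary lift | at least $\varepsilon^{-(1+a)+o(1)}$ |
| Any $N$-particle lift, possibly staged | at least $\varepsilon^{-(1+a)+o(1)}/\max\{1,\sqrt{N\varepsilon}\}$ |
| Staged gas, with $N$ polynomial in $1/\varepsilon$ | $O(\varepsilon^{-(1+a/2)})$ |

*Upper bounds.* We have $2\ell\le U\le(2+a)\ell$. Applying the Cauchy–Schwarz inequality to $f(x)-f(0)=\int_0^xf'$ gives, for $f\in\mathcal F\cap W^{1,2}(\mu)$ and $R\ge1$,

$$\|f\|^2\le\|f'\|^2\int_{-R}^R\Big|\int_0^xe^U\Big|\,e^{-U(x)}\mathrm dx+\mu(|x|>R)\le CR^{2+a}\|f'\|^2+\frac CR.$$

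So a WPI holds with $K^*(y)=cy^{3+a}$, and we apply (6) and Theorem 5.1(b). In the proof of the latter, $1/\delta$ can be taken polynomial in $1/\varepsilon$. Since $p_R\ge c\,\delta R^{-2-a}$, the bound (14) shows that a polynomial $N$ suffices.

*Lower bounds.* Let $x_k>0$ solve $\ell(x_k)=(k+\frac12)\pi$, so that $x_{k+1}/x_k\to e^\pi$. On an interval $I_k$ around $x_k$ of length $x_k/\sqrt{\log x_k}$, the density is of order $x_k^{-2-a}$. On an interval of comparable length around the positive solution of $\ell=(k+1)\pi$, it is of order $x_k^{-2}$.

Let $f_k$ be centred, rise linearly by one across $I_k$, and be constant on either side. Then

$$\|f_k\|^2=x_k^{-1+o(1)},\qquad\|f_k'\|_{\mathrm L^1}=x_k^{-2-a+o(1)},\qquad\|f_k'\|^2=x_k^{-3-a+o(1)}.$$

Take the largest $k$ with $\|f_k\|^2\ge16\varepsilon$, so that $x_k=\varepsilon^{-1+o(1)}$. The lower bound for the diffusion follows from $\|P_tf_k\|^2\ge\|f_k\|^2-t\|f_k'\|^2$. Those for lifts follow from (7).

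Thus ordinary lifts improve the exponent by a factor of at most $(2+a)/(1+a)$, which tends to one as $a$ grows. The gas improves it by the factor two for every $a$.

## AI Statement

This paper, including its proofs, was written by an AI system.

## 7 Appendix

*Proof of Proposition 4.1.* By density, assume $F\in\mathcal D(A)$, and write $F$ for $F_t$. We have $\frac{\mathrm d}{\mathrm dt}\|F\|^2=-2D$, where

$$D=\lambda\|F-\Pi F\|^2+\delta^{-1}\|F-\mathcal CF\|^2.$$

Let $\Phi=(m+H)^{-1}\Pi F$ and $J=\langle F,A\Phi\rangle$. Since $\Pi A\Phi=0$ and $\|A\Phi\|\le\|\Pi F\|/(2\sqrt m)$,

$$|J|\le\frac{\|F\|^2}{4\sqrt m}\le\frac\tau4\|F\|^2.$$

As $\Pi\hat{\mathcal L}F=\Pi AF$, we have $\dot J=\langle\hat{\mathcal L}F,A\Phi\rangle+\langle F,A\Psi\rangle$, where $\Psi=(m+H)^{-1}\Pi AF$.

For the second term, skew-adjointness of $A$ gives

$$\|A\Psi\|^2\le\langle(m+H)\Psi,\Psi\rangle=-\langle F,A\Psi\rangle\le\|F-\Pi F\|\,\|A\Psi\|.$$

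Hence $\langle F,A\Psi\rangle\ge-\|F-\Pi F\|^2$.

For the first term, (4) and $\Pi\mathcal CQ_\Phi=0$ give $\langle\hat{\mathcal L}F,A\Phi\rangle=\langle\Pi F,H\Phi\rangle-r$, where

$$r=\langle F-\Pi F,\ \mathcal CQ_\Phi+\lambda A\Phi\rangle+\langle F-\mathcal CF,\ Q_\Phi+\delta^{-1}(I-\mathcal C)A\Phi\rangle.$$

By the Cauchy–Schwarz inequality and (8), $r^2\le(2c_0+\frac12)\frac\lambda mD\,\|\Pi F\|^2$. Therefore

$$|r|\le\tfrac14\|\Pi F\|^2+(2c_0+\tfrac12)\frac\lambda mD.$$

The spectral theorem gives $\langle\Pi F,H\Phi\rangle\ge\frac12\|\Pi F\|^2-\frac12\|E_m\Pi F\|^2$. Also $\|F-\Pi F\|^2\le D/\lambda\le\lambda D/m$. Combining these estimates,

$$\dot J\ge\tfrac14\|F\|^2-\tfrac12\|E_m\Pi F\|^2-2\tau D.$$

The functional $\mathcal W=\tau\|F\|^2-J$ lies between $\frac34\tau\|F\|^2$ and $\frac54\tau\|F\|^2$, and satisfies

$$\dot{\mathcal W}\le-\frac{\mathcal W}{5\tau}+\tfrac12\|E_m\Pi F\|^2.$$

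Grönwall's inequality gives the claim, with constants $5/3$ and $10/3$ in place of $2$ and $4$. ∎

*Proof of (14).* Put $\rho=\lambda+\delta^{-1}$ and write $\dot g=Ag-\rho g+\rho h$. Here $h_u$ is a convex combination of $\Pi g_u$ and $\mathcal C_\infty g_u$, so it is affine in $v$ and has norm at most one. By Duhamel's formula, $g_u$ is an average of $e^{uA}f$ and of the functions $e^{(u-s)A}h_s$, $s\le u$.

A function $h$ affine in $v$ satisfies $\||v|h\|\le\sqrt{d+2}\,\|h\|$. The flow changes $|v|$ by at most $Lt$ in time $t$. Hence

$$\||v|g_u\|\le\sqrt{d+2}+Lt,\qquad u\le t.$$

Let $\chi=\min\{1,(|x|/R-1)_+\}$. It is within $\delta/(2R)$ of a function constant on cells, so the commutator $[\chi,\mathcal C_\infty]$ has norm at most $\delta/R$. Moreover, $\chi g\in\mathcal D(A)$ and

$$\partial_u(\chi g)=\hat{\mathcal L}_\infty(\chi g)-(v\cdot\nabla\chi)g+\delta^{-1}[\chi,\mathcal C_\infty]g.$$

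Since $\hat{\mathcal L}_\infty$ is dissipative,

$$\|\chi g_u\|\le\mu(|x|>R)^{1/2}+\frac{t(\sqrt{d+2}+Lt+1)}R.$$

Finally, $\|\sqrt{w_N}\,g_u\|\le(Np_R)^{-1/2}+\|\chi g_u\|$. Substituting this into (16) gives (14). ∎
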